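# A dichotomy for the information inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validity of linear inequalities is undecidable over entropic functions, and Hannula proved that it is coNP-complete over normal polymatroids. We ask which information measures cause the hardness. Fix a finite set of measures containing $h(A)$, $-h(A)$ and $h(AB)$, and consider the inequalities formed by non-negative combinations of them. We show that one condition on the individual measures, read over the class of functions in question, determines tractability. If the condition holds, validity is in polynomial time. If it fails, validity is coNP-complete over normal polymatroids, EXP-complete over polymatroids, and EXP-hard under Turing reductions over entropic functions. Over normal polymatroids we classify all finite sets of measures. As an application, we add the negated $k$-variate mutual information to the three measures above. Entropic validity is then in polynomial time for $k\le4$ and undecidable for $k\ge5$.

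## 1 Introduction

Linear inequalities between entropies are a standard tool in database theory. They bound the output size of queries, certify containment under bag semantics, and express implication between dependencies [13]. An application usually needs only a few kinds of terms, such as conditional entropies of a fixed shape. It is therefore useful to know which kinds of terms an efficient validity test can handle.

The information inequality problem, posed by Abo Khamis et al. [1], asks whether a given inequality holds for all entropic functions. Chen [2] and Konstantinidis, Li and Mogavero [8] recently proved it co-r.e.-complete. Hannula [6] began the search for its tractability boundary. He showed that the problem is coNP-complete over normal polymatroids and in polynomial time over monotone functions. He also showed that it is in polynomial time over entropic functions if every negative term is the entropy of a single variable. Other tractable and intractable forms appear in [7, 8, 13]. Each of these results concerns a particular syntactic form.

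This paper classifies all finite extensions of the three measures $h(A)$, $-h(A)$, $h(AB)$. Call a measure *tame* over a class of functions if its value never increases when each joint entropy is replaced by the largest entropy of a participating variable. If all added measures are tame, the problem is in polynomial time. One measure that is not tame makes it coNP-complete over normal polymatroids, EXP-complete over polymatroids, and EXP-hard under Turing reductions over entropic functions (Theorem 2). As $\mathrm P\ne\mathrm{EXP}$, the last two cases give an unconditional characterization of tractability.

Over normal polymatroids we also remove the assumption that the three basic measures are present. This turns Hannula's coNP-completeness theorem into a classification of all finite sets of measures (Theorem 11). Over polymatroids we weaken the assumption (Theorem 12). The boundary depends on the semantics: the negated five-variate mutual information is harmless over normal polymatroids, but it makes the entropic problem undecidable (Corollary 13).

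The main difficulty is that the witness against tameness is a function about which we know almost nothing. In particular, it need not have a linear representation. We show that copies of any such witness can be attached to an arbitrary counterexample so that they simulate negative joint entropies.

Classification by the allowed terms comes from valued constraint satisfaction [3, 14], and our algorithm uses the Lovász extension [9]. Naming sets by new variables is standard (see, e.g., [7]), as is gluing polymatroids along an independent set [10]. Our reductions start from a quantitative EXP lower bound for the unrestricted problem. We know no published reference for that ingredient, so Appendix A proves it, using devices from Chen's construction [2].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and denote unions by juxtaposition. Reductions are polynomial-time many-one unless stated otherwise. Completeness for co-r.e. refers to computable reductions.

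### 2.1 Information theory

All set functions satisfy $h(\emptyset)=0$. A *polymatroid* is a monotone submodular set function. We write $h(Y\mid X)=h(XY)-h(X)$ and $I(Y;Z\mid X)=h(Y\mid X)-h(Y\mid XZ)$. We say that $X$ *determines* $Y$ if $h(Y\mid X)=0$. Variables are *independent* if their joint value is the sum of their individual values.

The *step function* $s^U$ maps $S$ to $1$ if $S\cap U\ne\emptyset$, and to $0$ otherwise. The step functions span the space of set functions. Their non-negative combinations are the *normal polymatroids*. The letter $K$ stands for one of the classes
$$\mathrm N\subseteq\overline{\Gamma^*}\subseteq\Gamma$$
of normal polymatroids, almost entropic functions, and polymatroids. The middle class is the closure of the entropic functions, so it has the same valid inequalities as they do.

We use three known closure properties.

**(P1)** On each variable set, $K$ is a closed convex cone (see [15] for $\overline{\Gamma^*}$). It is closed under substituting sets of variables, possibly empty, for variables. Hence we may restrict a function, form direct sums, and add a variable that stands for a set. We call that variable the *join* of the set.

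**(P2)** If $h\in K$, then $h(\cdot\mid Z)\in K$. Indeed, a conditioned step function is unchanged or zero, and a conditioned entropic function is an average of entropic functions.

**(P3)** Let $K\ne\mathrm N$ and $h\in K$. Let $Q$ be a set of variables and $0\le r\le h(Q)$. The *principal extension* of $h$ by a new variable $R$, given by
$$h(SR)=\min\{h(S)+r,\ h(SQ)\},$$
belongs to $K$. See [9] for $\Gamma$ and [11, 12] for $\overline{\Gamma^*}$.

Taking $r=h(Q\mid P)$ in (P3) gives a *complement of $P$ in $Q$*. This is a variable $R$ of value $h(Q\mid P)$, independent of $P$, such that $Q$ determines $R$ and $PR$ determines $Q$.

An *expression* is a linear form $\phi(h)=\sum_{S\ne\emptyset}c_Sh(S)$ with rational coefficients. It is *valid* over $K$ if it is non-negative on $K$. The problem $\mathsf{IIP}_K$ is to decide validity over $K$, given the non-zero terms with coefficients in binary. We use the following facts.

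- $\mathsf{IIP}_{\mathrm N}$ is coNP-complete [6, Theorem 1].
- $\mathsf{IIP}_{\overline{\Gamma^*}}$ is co-r.e.-complete [2, Theorem 2], [8, Theorem 1.2].
- $\mathsf{IIP}_\Gamma$ is in EXP, by linear programming.

### 2.2 Languages of measures

A *measure* is an expression $f$ whose variables $1,\dots,k$ are regarded as arguments. An *instance* of $f$ replaces each argument by a single variable or by $\emptyset$, with repetitions allowed. A *language* $\mathcal L$ is a finite set of measures. An *$\mathcal L$-expression* is a non-negative rational combination of instances of members of $\mathcal L$.

The problem $\mathsf{IIP}_K(\mathcal L)$ is to decide validity of an $\mathcal L$-expression, given as a list of instances with weights in binary. The *basic language* is
$$\mathcal B=\{h(A),\ -h(A),\ h(AB)\}.$$
Note that $h(A\mid B)$ is a $\mathcal B$-expression.

The *trace* of $f$ is the set function $F(U)=f(s^U)$. For a polymatroid $h$, put $h^{\max}(S)=\max_{A\in S}h(A)$. This function is normal, because
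$$h^{\max}=\int_0^\infty s^{\{A\,:\,h(A)>r\}}\,dr. \tag{1}$$
A measure $f$ is **$K$-tame** if $f(h)\ge f(h^{\max})$ for all $h\in K$.

The value $f(h^{\max})$ is the Lovász extension of $F$ at the vector of singleton values. The next lemma restates familiar properties of that extension [9].

**Lemma 1.** *Let $f=\sum_Sc_Sh(S)$ have trace $F$, and put $\ell(h)=\sum_Sc_Sh(\min S)$.*

1. *If $F$ is submodular, then $\ell(h)\le f(h^{\max})$ for every polymatroid $h$.*
2. *$f$ is $\mathrm N$-tame if and only if $F$ is submodular.*

*Proof.* The coefficient of $h(j)$ in $\ell$ is $F([j])-F([j-1])$. If $F$ is submodular, then
$$\ell(s^U)\le\sum_{j\in U}\bigl(F(U\cap[j])-F(U\cap[j-1])\bigr)=F(U).$$
Thus $\ell\le f$ on $\mathrm N$. The first claim follows from $\ell(h)=\ell(h^{\max})$.

Given a normal $h$, renumber the arguments so that $h(1)\ge\dots\ge h(k)$. If $F$ is submodular, then $f(h^{\max})=\ell(h)\le f(h)$. Conversely, $h=s^U+s^V$ has $h^{\max}=s^{U\cup V}+s^{U\cap V}$, so tameness implies submodularity. ∎

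Our main result is the following.

**Theorem 2.** *Let $\mathcal L\supseteq\mathcal B$ be a finite language, and let $K\in\{\mathrm N,\overline{\Gamma^*},\Gamma\}$. If every measure in $\mathcal L$ is $K$-tame, then $\mathsf{IIP}_K(\mathcal L)$ is in polynomial time. Otherwise it is*

- *(a) coNP-complete if $K=\mathrm N$;*
- *(b) EXP-complete if $K=\Gamma$;*
- *(c) EXP-hard under polynomial-time Turing reductions if $K=\overline{\Gamma^*}$. In this case it is co-r.e.-complete if some measure in $\mathcal L$ has a trace that is not submodular.*

Section 3 proves the lower bounds. Section 4 gives the algorithm and the further classifications.

## 3 Intractable cases

### 3.1 Reduction to pairs

A *pair expression* mentions only sets of size at most two. An expression is *centered* if its coefficients sum to zero. The value of a centered expression is unchanged when the same constant is added to $h(S)$ for all $S\neq\emptyset$.

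**Lemma 3.** *From an expression $\phi$ over $X$ one can compute in polynomial time a centered pair expression $\phi'$ over some $X'\supseteq X$ such that, for each $K$:*

1. *if $\phi$ is valid over $K$, then so is $\phi'$;*
2. *each $h\in K$ on $X$ extends to some $h'\in K$ with $\phi'(h')=\phi(h)$ and $h'(X')=h(X)$.*

*Proof.* Take a new variable $Z$ and replace each $h(S)$ by $h(SZ)-h(Z)$. The result is centered. Validity is preserved by (P2), and the value is unchanged when $h(Z)=0$.

Now consider a term $c\,h(Y)$ with $Y=\{Y_1,\dots,Y_r\}$ and $r\ge3$. Put $T_1=Y_1$ and take new variables $T_2,\dots,T_r$. Every polymatroid satisfies
$$h(Y)\le h(T_r)+\sum_{i=1}^r h(Y_i\mid T_r)$$
and
$$h(Y)\ge h(T_r)-\sum_{i=2}^r\bigl[h(T_i)+h(T_{i-1}\mid T_i)+h(Y_i\mid T_i)-h(T_{i-1}Y_i)\bigr].$$
For the second bound, the $i$th bracket is at least $h(T_i\mid T_{i-1}Y_i)$. By the chain rule, these quantities sum to at least $h(T_r\mid Y)$.

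Both right-hand sides are pair expressions with coefficient sum $1$. Both equal $h(Y)$ when each $T_i$ is the join of $Y_1\cdots Y_i$. Replace $h(Y)$ by the upper bound if $c>0$, and by the lower bound if $c<0$. ∎

For the rest of this section, write
$$\phi'=\rho-\sum_jd_j\,h(P_jQ_j),\qquad d=\sum_jd_j, \tag{2}$$
where $d_j>0$, $P_j\ne Q_j$, and $\rho$ is a $\mathcal B$-expression. It remains to simulate the negative pair terms. This is easy if some trace is not submodular.

**Lemma 4.** *If $\mathcal L\supseteq\mathcal B$ contains a measure $f$ whose trace $F$ is not submodular, then $\mathsf{IIP}_K$ reduces to $\mathsf{IIP}_K(\mathcal L)$ for each $K$.*

*Proof.* There are a set $W$ of arguments and distinct $a,b\notin W$ with
$$\theta=F(W)+F(Wab)-F(Wa)-F(Wb)>0.$$
Substitute $P$ for $a$, $Q$ for $b$, a variable $T$ for all arguments in $W$, and $\emptyset$ for the rest. The resulting instance has the form
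$$f'=-\theta h(PQ)+c_Ph(P)+c_Qh(Q)+\sum_{R\subseteq\{P,Q\}}e_Rh(TR).$$
Every polymatroid satisfies $0\le h(TR)-h(T)\le h(P\mid T)+h(Q\mid T)$. Hence the $\mathcal L$-expression
$$\frac1\theta\Bigl(f'-c_Ph(P)-c_Qh(Q)-\sum_Re_Rh(T)+\sum_R|e_R|\bigl(h(P\mid T)+h(Q\mid T)\bigr)\Bigr)$$
is at least $-h(PQ)$, with equality when $T$ is the join of $PQ$.

Substitute a copy of this expression, with a new $T$, for each $-h(P_jQ_j)$ in (2). By Lemma 3 and (P1), the result is valid over $K$ exactly when $\phi$ is. ∎

### 3.2 Gadgets

In this subsection and the next, $K\in\{\overline{\Gamma^*},\Gamma\}$ and $\mathcal L\supseteq\mathcal B$.

A *gadget* is an $\mathcal L$-expression $\nu$ over a variable set $G$, with two distinguished variables $A,B$, such that $\nu(h)\ge-h(AB)$ on $K$. Its *slack* is
$$\inf\{\nu(g)+g(AB)\ :\ g\in K,\ g(A\mid B)\ge1,\ g(B\mid A)\ge1\}.$$

**Lemma 5.** *Suppose that $f\in\mathcal L$ has a submodular trace and is not $K$-tame. Then there are $\mathcal B$-expressions $-\ell$ and $\Delta$, reals $t^*,\kappa>0$, and arguments $A,B$ of $f$ such that $E_t=f-\ell+t\Delta$ has the following properties.*

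1. *$E_t$ is valid over $K$ if and only if $t\ge t^*$.*
2. *For rational $t\ge t^*$, the expression $\nu_t=E_t/t-h(AB)$ is a gadget of slack at most $\kappa(t-t^*)$.*
3. *If $K=\Gamma$, then $t^*$ is rational.*

*Proof.* Choose $g_0\in K$ with $f(g_0)<f(g_0^{\max})$, and renumber the arguments so that $g_0(1)\ge\dots\ge g_0(k)$. Let $\ell$ be as in Lemma 1. Then $\ell(g_0)=f(g_0^{\max})>f(g_0)$. Put
$$M=\sum_S|c_S|,\qquad \Delta(h)=\sum_{i<j}h(j\mid i).$$
Since $0\le h(S)-h(\min S)\le\Delta(h)$, we have $|f-\ell|\le M\Delta$ on polymatroids. Therefore
$$t^*=\sup\Bigl\{\frac{\ell(g)-f(g)}{\Delta(g)}\ :\ g\in K,\ \Delta(g)>0\Bigr\}$$
lies in $(0,M]$ and satisfies the first claim. The linear forms that are non-negative on $\Gamma$ form a rational polyhedral cone, which gives the third claim.

For the second claim, define
$$\mu(h)=\max_{i<j}\min\{h(i\mid j),\,h(j\mid i)\}.$$
Suppose that $i\in S$ has the largest value in $S$. Then $h(j\mid i)\le h(i\mid j)$ for all $j\in S$, so $0\le h(S)-h(i)\le k\mu(h)$. With Lemma 1, this gives
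$$\ell(h)-f(h)\le f(h^{\max})-f(h)\le Mk\,\mu(h). \tag{3}$$

Choose $g_n\in K$ whose ratios $t_n=(\ell(g_n)-f(g_n))/\Delta(g_n)$ are at least $t^*/2$ and tend to $t^*$. By (3), $\mu(g_n)>0$. Scale so that $\mu(g_n)=1$. Then (3) gives $\Delta(g_n)\le2Mk/t^*$. After passing to a subsequence, one pair $A,B$ attains $\mu(g_n)$ for every $n$.

The term $h(AB)$ occurs in $\Delta$ with coefficient $1$, so $\nu_t$ is an $\mathcal L$-expression. It is a gadget by the first claim. Finally,
$$\nu_t(g_n)+g_n(AB)=\frac{(t-t_n)\Delta(g_n)}{t}\le\frac{2Mk}{(t^*)^2}(t-t_n).$$
Take $\kappa=2Mk/(t^*)^2$ and let $n\to\infty$. ∎

### 3.3 Attaching gadgets

A gadget of small slack is only known to be nearly tight at certain functions $g$. Their restrictions to $A,B$ need not resemble the pairs $P_j,Q_j$ of a counterexample. The next two lemmas deal with this mismatch.

**Lemma 6.** *Let $p,q\in K$ have disjoint variable sets. Let $U_1,\dots,U_m$ be independent in $p$, let $V_1,\dots,V_m$ be independent in $q$, and suppose that $p(U_i)=q(V_i)=r_i$. Then $p$ and $q$ have a common extension in $K$ in which $U_i$ and $V_i$ determine each other for all $i$.*

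*Proof.* Form the direct sum. For each $i$, use (P3) to add a variable $R_i$ of value $r_i$ on the set $U_iV_i$. Let $S$ and $T$ be sets of variables of $p$ and $q$, respectively. By induction on $m$, the value of $STR_1\cdots R_m$ is
$$\min_{J\subseteq[m]}\Bigl(p(SU_J)+q(TV_J)+\sum_{i\notin J}r_i\Bigr).$$
For $S=T=\emptyset$, this is $\sum_ir_i$. Conditioning on $R_1\cdots R_m$ therefore gives $h\in K$ with
$$h(ST)=\min_{J\subseteq[m]}\Bigl(p(SU_J)+q(TV_J)-\sum_{i\in J}r_i\Bigr).$$
Since $q(V_J)=\sum_{i\in J}r_i$, we get $h(S)=p(S)$. Likewise $h(T)=q(T)$. The choice $J=\{i\}$ shows that $h(U_iV_i)\le r_i$. ∎

**Lemma 7.** *Let $h\in K$ on $X$ satisfy $h(X)\le1$, and let $(P_j,Q_j)$ be finitely many pairs of distinct variables of $X$. Let $g\in K$ on $G$ satisfy $g(A\mid B)\ge1$ and $g(B\mid A)\ge1$, and put $c=g(AB)$. Then there is $h'\in K$ on the disjoint union of $X$ and copies $G_j$ of $G$ such that:*

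1. *$h'(S)=h(S)+c$ for all non-empty $S\subseteq X$;*
2. *the restriction of $h'$ to $G_j$ is $\lambda_jg$ for some $\lambda_j\in[1,2]$;*
3. *$h'(A_j\mid P_j)=h'(B_j\mid Q_j)=0$ and $h'(A_jB_j)=h'(P_jQ_j)$.*

*Proof.* Extend $h$ by a variable $Z$ of value $c$ that is independent of $X$. We attach the copies one at a time, always extending the function built so far. Fix $j$ and omit it from the notation.

Add a complement $Q^\circ$ of $P$ in $Q$. The variables $Z,P,Q^\circ$ are independent and have values $c$, $h(P)$, $h(Q\mid P)$.

We next find a matching triple in an extension of a multiple of $g$. Put
$$\lambda=1+\frac{h(PQ)}c,\qquad w_1=\frac{h(P)}{g(A\mid B)},\qquad w_2=\frac{h(Q\mid P)}{g(B\mid A)},\qquad w_0=\lambda-w_1-w_2.$$
We have $\lambda\in[1,2]$ because $c\ge1$. Also $w_1+w_2\le h(PQ)\le1$, so $w_0\ge0$.

Take $w_0g,w_1g,w_2g$ on three disjoint copies $G^0,G^1,G^2$ of $G$. Add to $G^1$ a complement $A^\circ$ of $B^1$ in $A^1$. Add to $G^2$ a complement $B^\circ$ of $A^2$ in $B^2$. Form the direct sum, and let $W$ be the join of $A^0B^0B^1A^2$. Then $W,A^\circ,B^\circ$ are independent. The last two have values $h(P)$ and $h(Q\mid P)$, and $W$ has value
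$$w_0g(AB)+w_1g(B)+w_2g(A)=\lambda c-h(P)-h(Q\mid P)=c.$$

Use Lemma 6 to glue $(W,A^\circ,B^\circ)$ to $(Z,P,Q^\circ)$. Define each variable $V$ of the new copy of $G$ as the join of $V^0V^1V^2$. The restriction to this copy is $\lambda g$, so $AB$ has value $\lambda c=c+h(PQ)$.

The variable $W$ determines $A^0$, $A^2$ and $B^1$, and $B^1A^\circ$ determines $A^1$. Thus $WA^\circ$ determines $A$, and hence so does $ZP$. Similarly, $WB^\circ$ determines $B$, and hence so does $ZQ$.

When all copies are attached, substitute $VZ$ for each $V\in X$ and delete the auxiliary variables. ∎

**Lemma 8.** *From an expression $\phi$ over $X$ and a gadget $\nu$ one can compute in polynomial time an $\mathcal L$-expression $\phi^\nu$ with the following properties. Here $\varepsilon$ is the slack of $\nu$, and $d$ is as in (2).*

1. *If $\phi$ is valid over $K$, then so is $\phi^\nu$.*
2. *If $\phi(h)<-2d\varepsilon$ for some $h\in K$ with $h(X)\le1$, then $\phi^\nu$ is not valid over $K$.*

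*In particular, a gadget of slack zero yields a reduction of $\mathsf{IIP}_K$ to $\mathsf{IIP}_K(\mathcal L)$.*

*Proof.* Using disjoint copies $G_j$ of the gadget variables, put
$$\phi^\nu=\rho+\sum_jd_j\bigl(\nu(G_j)+h(A_j\mid P_j)+h(B_j\mid Q_j)\bigr).$$
Every polymatroid satisfies $h(A_jB_j)\le h(P_jQ_j)+h(A_j\mid P_j)+h(B_j\mid Q_j)$. Hence $\phi^\nu\ge\phi'$ on $K$, and the first claim follows from Lemma 3.

For the second claim, choose $g$ as in the definition of slack so that $\varepsilon'=\nu(g)+g(AB)$ still satisfies $\phi(h)<-2d\varepsilon'$. Extend $h$ by Lemma 3, and then apply Lemma 7 to obtain $h'$. Since $\phi'$ is centered, $\phi'(h')=\phi(h)$. Therefore
$$\phi^\nu(h')=\phi(h)+\sum_jd_j\lambda_j\varepsilon'\le\phi(h)+2d\varepsilon'<0.$$
The last statement follows because every counterexample can be scaled to satisfy $h(X)\le1$. ∎

### 3.4 Lower bounds

For entropic functions we do not know that the threshold $t^*$ is rational. We therefore start from a hardness result that tolerates a small error. Its proof is in Appendix A.

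**Proposition 9.** *For every problem $\Pi\in\mathrm{EXP}$ there is a polynomial-time map from inputs $x$ to expressions $\phi_x$ over variable sets $X$ with the following properties. If $x\in\Pi$, then $\phi_x$ is valid over $\Gamma$. If $x\notin\Pi$, then $\phi_x(h)\le-1$ for some almost entropic $h$ with $h(X)\le1$.*

In particular, $\mathsf{IIP}_\Gamma$ and $\mathsf{IIP}_{\overline{\Gamma^*}}$ are EXP-hard.

*Proof of Theorem 2(a)–(c).* The upper bounds are inherited from $\mathsf{IIP}_K$. If some trace is not submodular, then Lemma 4 gives all the claimed lower bounds. By Lemma 1, this settles (a).

Assume now that all traces are submodular, and apply Lemma 5 to a measure that is not $K$-tame. If $K=\Gamma$, then $\nu_{t^*}$ is a gadget of slack zero. Lemma 8 gives (b).

For (c), let $\Pi\in\mathrm{EXP}$. On input $x$, compute $\phi_x$ and its number $d$ from (2). For rational $t\ge0$, the expression $E_t$ is an $\mathcal L$-expression, so one oracle query decides whether $t\ge t^*$. Bisection of $[0,M]$ with $O(\log(d+2))$ queries finds a rational $t\ge t^*$ with
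$$2d\kappa(t-t^*)<1.$$
The algorithm needs only a fixed integer upper bound on $\kappa$, and $t$ has polynomial length. By Proposition 9 and Lemma 8, $x\in\Pi$ if and only if $\phi_x^{\nu_t}$ is valid. One more query decides this. ∎

## 4 Tractable cases

### 4.1 Tame measures

The next proposition completes the proof of Theorem 2.

**Proposition 10.** *If every measure of a finite language $\mathcal L$ is $K$-tame, then $\mathsf{IIP}_K(\mathcal L)$ is in polynomial time. This remains true if the input may also contain positive terms $c\,h(S)$ with $S$ of any size.*

*Proof.* Let $\phi$ be the input. Replacing arguments by variables or by $\emptyset$ preserves $K$ and commutes with $h\mapsto h^{\max}$. Moreover, $h(S)\ge h^{\max}(S)$. Thus $\phi(h)\ge\phi(h^{\max})$ for all $h\in K$.

By (1), $\phi$ is therefore valid over $K$ if and only if $\Phi(U)=\phi(s^U)$ is non-negative for all $U$. Each $K$-tame measure is $\mathrm N$-tame, so its trace is submodular by Lemma 1. The traces of its instances and of the terms $h(S)$ are also submodular. Hence $\Phi$ is submodular.

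The values of $\Phi$ are computable in polynomial time. A submodular function given by a value oracle can be minimized in polynomial time [5]. ∎

### 4.2 Languages without the basic measures

A trace $F$ is *superadditive* if $F(U\cup V)\ge F(U)+F(V)$ for all disjoint $U,V$.

**Theorem 11.** *Let $\mathcal L$ be any finite language. Then $\mathsf{IIP}_{\mathrm N}(\mathcal L)$ is in polynomial time if the traces of its measures are all non-negative, all non-positive, all submodular, or all superadditive. In every other case it is coNP-complete, and moreover $\mathsf{IIP}_\Gamma(\mathcal L)$ is EXP-complete and $\mathsf{IIP}_{\overline{\Gamma^*}}(\mathcal L)$ is co-r.e.-complete.*

*Proof.* Validity over $\mathrm N$ means that the trace $\Phi$ of the input is non-negative. Each of the four properties passes to instances and to non-negative combinations.

- In the non-negative case, every input is valid.
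- In the non-positive case, the input is valid exactly when every instance of positive weight has trace zero. This is easy to check, as the arity is bounded.
- In the submodular case, Lemma 1 and Proposition 10 apply.
- In the superadditive case, $\Phi(U)\ge\sum_{A\in U}\Phi(\{A\})$, so it suffices to test singletons.

Suppose that all four cases fail. Substituting $A$ for the arguments in $U$ and $\emptyset$ for the others turns a measure into $F(U)h(A)$. Trace values of both signs occur, so $h(A)$ and $-h(A)$ are $\mathcal L$-expressions.

Next take a trace $F$ and disjoint $U,V$ that violate superadditivity. Substitute $A$ on $U$, $B$ on $V$, and $\emptyset$ elsewhere. The coefficient of $h(AB)$ in this instance is
$$F(U)+F(V)-F(U\cup V)>0.$$
Cancelling the singleton terms shows that $h(AB)$ is an $\mathcal L$-expression. Thus $\mathsf{IIP}_K(\mathcal L\cup\mathcal B)$ reduces to $\mathsf{IIP}_K(\mathcal L)$. Some trace is not submodular, so Lemma 1 and Theorem 2 finish the proof. ∎

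Over polymatroids, we can classify every language that has a trace which is not superadditive.

**Theorem 12.** *Let $\mathcal L$ be a finite language in which some trace is not superadditive. Then $\mathsf{IIP}_\Gamma(\mathcal L)$ is in polynomial time if all measures are valid over $\Gamma$, all traces are non-positive, or all measures are $\Gamma$-tame. Otherwise it is EXP-complete.*

*Proof.* The first case is trivial, and the third is Proposition 10. In the second, an input is either violated by a step function or has trace zero, in which case it is the zero expression. The test from Theorem 11 therefore applies.

Suppose that all three cases fail. Some trace has a positive value, so $h(A)$ is an $\mathcal L$-expression. Take $f\in\mathcal L$ that is not valid over $\Gamma$. Let $t$ be the maximum of $-f$ on the rational polytope $\{g\in\Gamma:\sum_ig(i)=1\}$. It is positive and rational. Let $g$ attain it, and choose an argument $a$ with $g(a)>0$. Then
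$$f(h)/t+\sum_{i\ne a}h(i)\ \ge\ -h(a)$$
holds on $\Gamma$, with equality at all non-negative multiples of $g$.

Given an expression of the language $\mathcal L\cup\{-h(A)\}$, replace each instance $-h(A)$ by the left-hand side. Use $A$ for $a$ and new variables for the other arguments. This preserves validity. It also preserves counterexamples, because Lemma 6 lets us glue a suitable multiple of $g$ along the single variable $A$.

We may therefore assume that $-h(A)\in\mathcal L$. As in Theorem 11, $h(AB)$ is then an $\mathcal L$-expression, and Theorem 2(b) applies. ∎

### 4.3 Multivariate mutual information

The $k$-variate mutual information is $I_k=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|-1}h(S)$.

**Corollary 13.** *Let $\mathcal L_k=\mathcal B\cup\{-I_k\}$. Over normal polymatroids, validity of $\mathcal L_k$-expressions is in polynomial time for every $k$. Over polymatroids and entropic functions, it is in polynomial time for $k\le4$. For $k\ge5$, it is EXP-complete over polymatroids and co-r.e.-complete over entropic functions.*

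*Proof.* The trace of $I_k$ is $1$ at $[k]$ and $0$ elsewhere. So $-I_k$ has a submodular trace, which proves the first claim. Comparing traces also shows that $I_{k-1}$ is an instance of $I_k$ with a repeated variable. It remains to treat $k=4$ and $k=5$.

By (1), $I_k(h^{\max})=\min_ih(i)$. Every polymatroid satisfies
$$\begin{aligned}I_4&=I(A;C)-I(A;C\mid B)-I(A;B\mid D)+I(A;B\mid CD)\\&\le I(A;C)+h(A\mid C)=h(A).\end{aligned}$$
By symmetry, $-I_4$ is tame over all three classes.

For $k=5$, consider
$$E=\sum_{i<j}h(\{i,j\})-\sum_ih(i)-5I_5.$$
At the functions $u_r(S)=\min\{|S|,r\}$, for $r=1,\dots,5$, the values of $I_5$ are $1,-3,3,-1,0$. The values of $E$ are thus $0,30,0,20,15$.

Averaging a polymatroid over all permutations of the arguments does not change the value of $E$. The average is a concave non-decreasing function of $|S|$, so it is a non-negative combination of the $u_r$. Hence $E$ is valid over $\Gamma$.

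Up to scaling, $u_3$ is the entropy function of the five values of a random polynomial of degree at most two over $\mathbb F_5$. It satisfies $E(u_3)=0$ and $u_3(1\mid2)=u_3(2\mid1)=1$. Thus $E-h(\{1,2\})$ is a gadget of slack zero for both $\Gamma$ and $\overline{\Gamma^*}$. Apply Lemma 8. ∎

## 5 Conclusion

The table summarizes Theorem 2, for finite languages containing $\mathcal B$.

| Class $K$ | All measures $K$-tame | Some measure not $K$-tame |
|---|---|---|
| normal polymatroids | in P | coNP-complete |
| polymatroids | in P | EXP-complete |
| entropic functions | in P | EXP-hard (Turing reductions) |

In the last row, we proved undecidability only when some trace is not submodular or a gadget of slack zero exists. The proof of Theorem 2(c) gives evidence for the remaining languages. An algorithm for any of them would separate valid expressions from those that reach $-1$ at joint entropy at most one. Applied to expressions $(a\,h(X)-\psi)/\varepsilon$, it would approximate the maximum of any $\psi$ over almost entropic functions of unit joint entropy. Chen [2] asks whether this is possible.

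We leave three further questions open. The first is whether tameness over entropic functions differs from tameness over polymatroids. The second is the classification of languages with superadditive traces over these two classes. The third concerns the negative term $-h(X)$ on the full variable set, which occurs in query size bounds [6, 7]. Its arity is unbounded, so our theorems do not say which tame languages remain tractable when it is added.

## References

1. M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, D. Suciu. Decision problems in information theory. ICALP 2020.
2. R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
3. D. A. Cohen, M. C. Cooper, P. G. Jeavons, A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence* 170, 2006.
4. S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62(4), 2015.
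5. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
6. M. Hannula. Information inequality problem over set functions. arXiv:2309.11818, 2023.
7. S. Im, B. Moseley, H. Q. Ngo, K. Pruhs, A. Samadian. Optimizing polymatroid functions. arXiv:2211.08381, 2022.
8. G. Konstantinidis, X. Li, F. Mogavero. Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.
9. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.
10. F. Matúš. Adhesivity of polymatroids. *Discrete Mathematics* 307, 2007.
11. F. Matúš. Two constructions on limits of entropy functions. *IEEE Trans. Inf. Theory* 53, 2007.
12. F. Matúš, L. Csirmaz. Entropy region and convolution. *IEEE Trans. Inf. Theory* 62, 2016.
13. D. Suciu. Applications of information inequalities to database theory problems. LICS 2023.
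14. J. Thapper, S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63(4), 2016.
15. Z. Zhang, R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory* 43, 1997.

## A EXP-hardness with a gap

We prove Proposition 9. Complementary coordinate projections, additive masks and the use of two source copies all appear in Chen's reduction [2]. Here the tape is bounded, and Shannon inequalities suffice.

**The machine.** Goldwasser, Kalai and Rothblum [4] proved that every problem in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. The proof has perfect completeness and soundness error at most $1/2$.

By padding, $\Pi$ has a polynomial-space machine with choice states and fair coin states that halts on every path within $T=2^{\mathrm{poly}(|x|)}$ steps. The least rejection probability over all strategies for the choices is $0$ if $x\in\Pi$, and at least $1/2$ otherwise.

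Encode configurations as strings $\alpha\in\{0,1\}^m$, with state and head position in one-hot form. Let $\alpha_0$ be the initial configuration. Acceptance is expressed by extending a partial assignment $\gamma_{\rm acc}$.

The transitions are given by polynomially many *rules* $(\gamma,\gamma_3,\gamma_4)$, each consisting of three partial assignments with a common domain. A rule applies to the strings $\alpha$ that extend $\gamma$. It yields $\alpha_3$ and $\alpha_4$ by overwriting with $\gamma_3$ and $\gamma_4$. A coin toss is one rule. A deterministic step, or one option of a choice, is a rule with $\gamma_3=\gamma_4$.

Let $v(\alpha)$ be the least rejection probability from $\alpha$ if $\alpha$ is reachable from $\alpha_0$, and let $v(\alpha)=0$ otherwise. These values are rational. They vanish on extensions of $\gamma_{\rm acc}$, and every applicable rule satisfies
$$2v(\alpha)\le v(\alpha_3)+v(\alpha_4). \tag{4}$$
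A reachable, non-accepting $\alpha$ with $v(\alpha)=0$ has a rule with $v(\alpha_3)=v(\alpha_4)=0$.

**The expression.** Take four *registers*
$$R^e=\{z^e\}\cup\{y^e_{i,b}:i\in[m],\ b\in\{0,1\}\},\qquad e\in[4].$$
For a partial assignment $\beta$, let $Y^e_\beta=\{y^e_{i,\beta(i)}:i\in\operatorname{dom}\beta\}$. Put $s_e(\alpha)=h(z^e\mid Y^e_\alpha)$. Add variables $p_2,p_3,p_4$, and a separate variable $q$ for each rule. Let $\delta$ be the sum of the following quantities, all non-negative on polymatroids.

1. $I(R^1;R^2)$ and $h(z^1\mid Y^1_{\gamma_{\rm acc}})$.
2. For $e=2,3,4$: the terms $I(p_e;R^1)$ and $I(p_e;R^e)$, and the terms $h(V^e\mid V^1p_e)$ and $h(V^1\mid V^ep_e)$ for each register variable $V$.
3. For each rule: the terms
$$I(q;R^1R^2),\qquad h(Y^3_{\gamma_3}Y^4_{\gamma_4}\mid q),\qquad h(z^1z^2\mid q\,Y^1_\gamma Y^2_\gamma z^3z^4),$$
and the terms $h(y^3_{i,b}y^4_{i,b}\mid q\,y^1_{i,b}y^2_{i,b})$ for $i\notin\operatorname{dom}\gamma$ and $b\in\{0,1\}$.

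Define
$$\phi_x=2^{m+3}\bigl((4T+1)\delta-s_1(\alpha_0)\bigr).$$
This expression is computable in polynomial time.

**The case $x\in\Pi$.** Let $h$ be a polymatroid. For corresponding subsets $S^1\subseteq R^1$ and $S^e\subseteq R^e$, group 2 gives
$$h(S^e)\le I(p_e;R^e)+h(S^1\mid p_e)+\sum_Vh(V^e\mid V^1p_e)\le h(S^1)+\delta.$$
The same bound holds with $1$ and $e$ exchanged. Hence $|s_e(\alpha)-s_1(\alpha)|\le2\delta$ for all $\alpha$.

Suppose that a rule applies to $\alpha$, and put $Y=Y^1_\alpha Y^2_\alpha$. Group 1 gives
$$s_1(\alpha)+s_2(\alpha)\le h(z^1z^2\mid Y)+\delta.$$
The chain rule and group 3 give
$$\begin{aligned}h(z^1z^2\mid Y)&\le I(q;R^1R^2)+h(Y^3_{\alpha_3}Y^4_{\alpha_4}\mid Yq)+s_3(\alpha_3)+s_4(\alpha_4)+h(z^1z^2\mid Yqz^3z^4)\\&\le s_3(\alpha_3)+s_4(\alpha_4)+\delta.\end{aligned}$$
Combining these bounds, we obtain
$$s_1(\alpha)\le\tfrac12\bigl(s_1(\alpha_3)+s_1(\alpha_4)\bigr)+4\delta.$$

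An accepting configuration has $s_1(\alpha)\le\delta$. By induction on $n$, we get $s_1(\alpha)\le(4n+1)\delta$ for every reachable $\alpha$ with $v(\alpha)=0$ from which all paths halt within $n$ steps. Taking $\alpha=\alpha_0$ shows that $\phi_x(h)\ge0$.

**The case $x\notin\Pi$.** Choose a positive integer $u$ such that all $uv(\alpha)$ are integers. Let $H_\alpha=\mathbb F_2^{uv(\alpha)}$ and $H=\bigoplus_\alpha H_\alpha$. Let $z^1,\dots,z^4$ be independent and uniform in $H$. Let $y^e_{i,b}$ consist of the blocks $z^e_\alpha$ with $\alpha(i)\ne b$. Then $Y^e_\beta$ reveals exactly the blocks whose indices do not extend $\beta$. Put $p_e=z^1+z^e$. All terms in groups 1 and 2 vanish.

Fix a rule. For each $\alpha$ extending $\gamma$, inequality (4) provides an injective linear map $H_\alpha\oplus H_\alpha\to H_{\alpha_3}\oplus H_{\alpha_4}$. Combine these maps, with zero on all other blocks, into $\Lambda:H\oplus H\to H\oplus H$. Both $\alpha\mapsto\alpha_3$ and $\alpha\mapsto\alpha_4$ are injective on the extensions of $\gamma$. Hence $\Lambda$ is injective on the sum of the corresponding blocks. Put
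$$q=(z^3,z^4)+\Lambda(z^1,z^2).$$
We check the terms of group 3.

- The variable $q$ is independent of $z^1z^2$.
- For $e=3,4$, it reveals every block of $z^e$ whose index does not extend $\gamma_e$. So it determines $Y^e_{\gamma_e}$.
- The variables $q,z^3,z^4$ determine $\Lambda(z^1,z^2)$, and hence the blocks of $z^1,z^2$ whose indices extend $\gamma$. The set $Y^1_\gamma Y^2_\gamma$ supplies the other blocks.
- Let $i\notin\operatorname{dom}\gamma$ and $e\in\{3,4\}$. A block of $y^e_{i,b}$ whose index extends $\gamma_e$ has index $\alpha_e$ for some $\alpha$ with $\alpha(i)\ne b$. It is determined by $q,z^1_\alpha,z^2_\alpha$, and hence by $q\,y^1_{i,b}y^2_{i,b}$.

Thus $\delta=0$. We also have $s_1(\alpha_0)=uv(\alpha_0)\ge u/2$, and the joint entropy of all variables is at most $u2^{m+2}$ bits. Dividing the entropy function by $u2^{m+2}$ gives an almost entropic $h$ with $h(X)\le1$ and $\phi_x(h)\le-1$. ∎
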